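# Stationary Methods That Keep the Optimal SSOR-Like Factor and Converge Uniformly on Nonlinear Augmented Systems Need $\exp(\kappa^{1/2+o(1)})$ Solves per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The four-parameter SSOR-like method solves twice with the (1,1) block in each step, and it attains the factor $\rho_{opt}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ along a whole curve of parameters. We ask whether this factor can be kept by a method that also converges when the block is the gradient of a strongly convex function. The methods considered have fixed scalar coefficients, any finite memory, and one preconditioner solve and $s$ block solves per step. Convergence is required from all initial vectors, with constants independent of the problem and its dimension. We construct such a method with linear factor exactly $\rho_{opt}$ and $\log s=O(\sqrt\kappa\log^2\kappa)$. Conversely, for fixed $\eta>0$ and large $\kappa$, even the factor $1-(\sqrt2+\eta)/\sqrt\kappa$ requires $\log s\ge c_\eta\sqrt\kappa$. For the four-parameter method itself, the best factor under this requirement is $1-(\sqrt2+o(1))/\sqrt\kappa$.

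## 1. Introduction

We study the augmented system

$$\nabla f(x)+By=b,\qquad B^Tx=q,\tag{1.1}$$

where $f:\mathbb R^m\to\mathbb R$ is differentiable and strongly convex and $B\in\mathbb R^{m\times n}$ has full column rank. The linear system is the case $\nabla f(x)=Ax$. A *block solve* is an evaluation of $X(y)=(\nabla f)^{-1}(b-By)$. It yields the residual

$$g(y)=q-B^TX(y)=\nabla\varphi(y),\qquad \varphi(y)=f^*(b-By)+q^Ty.$$

Let $Q$ be symmetric positive definite. We assume that $\varphi-\frac12\mu_{\min}y^TQy$ and $\frac12\mu_{\max}y^TQy-\varphi$ are convex, where $0<\mu_{\min}<\mu_{\max}$, and put $\kappa=\mu_{\max}/\mu_{\min}$. In the linear case this says that the spectrum of $Q^{-1}B^TA^{-1}B$ lies in $[\mu_{\min},\mu_{\max}]$.

For linear systems, the GSOR method with two parameters [1], the SSOR-like method with four [16] and the GMPSD method with five [8] share the optimal factor

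$$\rho_{opt}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=1-\frac{2+o(1)}{\sqrt\kappa}.$$

Further parameters cannot lower it in the worst case [17]. The method of [16], however, makes two block solves at different points, and its optimal parameters contain a free constant. Neither feature affects the linear factor, but both change the iteration when $f$ is not quadratic. This suggests asking whether extra block solves can carry $\rho_{opt}$ over to (1.1).

The closest earlier results concern one evaluation of $g$ per step. Optimal GSOR is then Polyak's heavy-ball method, which can cycle [5,7]. Van Scoy and Lessard [15] give a globally convergent method with local factor about $1-\sqrt{2/\kappa}$, and they ask for lower bounds. Pasechnyuk-Vilensky and Takáč [11] obtain the corresponding limit on the step size for families with fixed memory that satisfy a lag-one stability condition. The oracle bound of [4] concerns the worst rate over all nonlinear problems, rather than the linear factor of a convergent method.

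We show that extra solves can restore $\rho_{opt}$, and that for uniformly convergent stationary methods the number needed is $\exp(\kappa^{1/2+o(1)})$. With $\exp(o(\sqrt\kappa))$ solves, the constant $\sqrt2$ cannot be improved. The construction is not meant for computation. Its purpose is to show that the lower bound is sharp up to logarithms in the exponent. Adaptive methods, such as those with line searches, are outside our scope.

Section 2 defines the methods, and Section 3 proves convergence of the new one. Section 4 contains the lower bound. Section 5 applies it to the four-parameter method.

By a change of variables we take $Q=I$, $\mu_{\min}=1$, $y^*=0$ and $\varphi(0)=0$. The resulting class of functions $\varphi$, in all dimensions, is denoted by $\mathcal F_\kappa$. Each of them arises from (1.1) with $B=-I$, $b=q=0$ and $f=\varphi^*$. The letter $C$ denotes absolute constants, and $C_\kappa$ denotes constants depending only on $\kappa$.

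## 2. The SSOR-Like Methods

A *stationary method with $s$ solves* is a recurrence

$$y_{k+1}=\sum_{l=0}^pa_ly_{k-l}-Q^{-1}\sum_{j=1}^s\sum_{l=0}^pb_{jl}\,g(z_{k-l,j}),\qquad z_{k,j}=\sum_{l=0}^pc_{jl}y_{k-l},\tag{2.1}$$

with real coefficients satisfying $\sum_la_l=\sum_lc_{jl}=1$. The coefficients and the memory $p$ may depend on $\kappa$ in any way. The method is *uniformly convergent* if there are $K$ and $\theta<1$ such that

$$\|y_k\|\le K\theta^k\max_{-2p\le i\le0}\|y_i\|$$

for all $\varphi\in\mathcal F_\kappa$ and all initial vectors. Put

$$a(w)=1-\sum_la_lw^{l+1},\qquad b_j(w)=\sum_lb_{jl}w^{l+1},\qquad c_j(w)=\sum_lc_{jl}w^l,$$

and $\chi_\mu=a+\mu\sum_jb_jc_j$. The *linear factor* $\rho_{lin}$ is the least $\rho$ such that $\chi_\mu(w)\ne0$ for $|w|<1/\rho$ and $1\le\mu\le\kappa$. It is the worst spectral radius over the linear problems in the class.

The nonlinear form of the method of [16], with $\omega(\delta+\upsilon)\ne0$, is

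$$\begin{cases}y_{k+1}=y_k+Q^{-1}\big[\upsilon(B^Tx_k-q)+\delta(B^TX(y_k)-q)\big],\\ x_{k+1}=(1-\omega)x_k+\omega X\big(y_k+\frac\gamma\omega(y_{k+1}-y_k)\big).\end{cases}\tag{2.2}$$

Write $v_k=y_k-y_{k-1}$. For $\upsilon\ne0$, eliminating $x_k$ gives

$$v_{k+1}=(1-\omega)v_k-\upsilon\omega\,g\big(y_{k-1}+\tfrac\gamma\omega v_k\big)-\delta g(y_k)+(1-\omega)\delta g(y_{k-1}),\tag{2.3}$$

with arbitrary $y_0,y_1$. This is (2.1) with $s=2$. For $\upsilon=0$, the first line of (2.2) already has the form (2.1).

We now define the new method. Let $\rho=\rho_{opt}$ and $\alpha=(1-\rho)^2$, so that $\alpha\kappa=(1+\rho)^2\le4$. Given $0<\varepsilon<1/2$, let $M,L,N$ be the least positive integers with

$$1/M\le\varepsilon,\qquad \rho^{L-1}\le\varepsilon,\qquad(1-\varepsilon)^N\le\varepsilon.$$

For $0\le l<L$, let $d_{k,l}$ be the average of

$$M^l\big[g(z+M^{-l}v_k)-g(z)\big],\qquad z=y_{k-l}+\sum_{i=0}^{l-1}M^{-i}\xi_iv_{k-l+i},\tag{2.4}$$

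over all $\xi_0,\dots,\xi_{l-1}\in\{0,M^{-2},2M^{-2},\dots,1-M^{-2}\}$. Take weights $t_l$ proportional to $\rho^{-l}$ with sum one, and put

$$d_k=\sum_{l<L}t_ld_{k,l},\qquad E_k=d_k-g(y_k)+g(y_{k-1}).$$

The method is

$$y_{k+1}=y_k+\rho^2v_k-\alpha\Big[g(y_k)+\sum_{i=0}^{N-1}(1-\varepsilon)^iE_{k-i}\Big].\tag{2.5}$$

It has the form (2.1) with $s\le M^{2L}$ and $p=\max(L,N)$. The nested scales in (2.4) resemble Nesterov's lexicographic derivatives [9]. Updating a gradient estimate by Hessian-vector products is a known device in stochastic optimization [14].

## 3. The Convergence Analysis

**Theorem 3.1.** *There is an absolute constant $c_0>0$ such that, for $\kappa\ge2$ and $\varepsilon=c_0(1-\rho_{opt})^4$, the method (2.5) is uniformly convergent and*

$$\rho_{lin}=\rho_{opt},\qquad \log s\le C\sqrt\kappa\log^2\kappa.$$

*If $g$ is differentiable at the solution, then $\limsup_k\|y_k\|^{1/k}\le\rho_{opt}$ for all initial vectors.*

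The proof rests on the fact that consecutive quotients (2.4) behave almost like products with one symmetric matrix.

**Lemma 3.1.** *The vectors $n_{k,l}=(1+\rho^2)v_k-\alpha d_{k,l}$ satisfy $\|n_{k,l}\|\le2\rho\|v_k\|$. For $l\le L-2$,*

$$|\langle n_{k,l},v_{k+1}\rangle-\langle n_{k+1,l+1},v_k\rangle|\le4\varepsilon(\|v_k\|^2+\|v_{k+1}\|^2).\tag{3.1}$$

*Proof.* The map $z\mapsto\frac{\kappa+1}2z-g(z)$ is $\frac{\kappa-1}2$-Lipschitz. Multiplying by $\alpha$ gives the first claim.

Fix $z$ in (2.4), and put $u=M^{-l}v_k$ and $u'=M^{-l-1}v_{k+1}$. The integral of $g$ around a parallelogram vanishes, so

$$\int_0^1\langle g(z+u+tu')-g(z+tu'),u'\rangle\,dt=\int_0^1\langle g(z+tu+u')-g(z+tu),u\rangle\,dt.$$

The left side differs from its integrand at $t=0$ by at most $\kappa\|u'\|^2$. The right side differs from the average of its integrand over the grid by at most $\kappa\|u\|^2/M^2$. Multiply by $\alpha M^{2l+1}$ and average over $z$ to obtain (3.1). ∎

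**Proof of Theorem 3.1.** If $g$ is linear, then $E_k=0$, and

$$\chi_\mu(w)=1-(1+\rho^2-\alpha\mu)w+\rho^2w^2.\tag{3.2}$$

Hence $\rho_{lin}=\rho$. The bound on $s$ follows from $L\le C\sqrt\kappa\log\kappa$ and $\log M\le C\log\kappa$.

For general $g$, put $n_k=\sum_lt_ln_{k,l}$. Subtracting $1-\varepsilon$ times equation (2.5) at $k-1$ from the same equation at $k$ gives

$$n_k=v_{k+1}+\rho^2v_{k-1}+r_k,\qquad k\ge1,\tag{3.3}$$

where

$$r_k=\alpha\varepsilon g(y_{k-1})+\varepsilon(v_k-\rho^2v_{k-1})-\alpha(1-\varepsilon)^NE_{k-N}.$$

Since $\|E_k\|\le2\kappa\|v_k\|$,

$$\|r_k-\alpha\varepsilon g(y_{k-1})\|\le\varepsilon(\|v_k\|+\|v_{k-1}\|+8\|v_{k-N}\|).\tag{3.4}$$

Define

$$W_k=\|v_{k+1}\|^2+\rho^2\|v_k\|^2-\langle n_k,v_{k+1}\rangle,$$
$$W_k'=\|v_k\|^2+\rho^2\|v_{k-1}\|^2-\langle n_k,v_{k-1}\rangle.$$

Both are weighted averages over $l$. By Lemma 3.1, each term in the average $W_k$ is at least $(\|v_{k+1}\|-\rho\|v_k\|)^2\ge0$. Compare term $l+1$ of $W_k'$ with term $l$ of $W_{k-1}$ by (3.1). As $t_{l+1}=t_l/\rho$ and $t_0\le\varepsilon$,

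$$W_k'\le\rho^{-1}W_{k-1}+6\varepsilon(\|v_k\|^2+\|v_{k-1}\|^2).\tag{3.5}$$

Substituting (3.3) in the two definitions gives the identity

$$W_k=\rho^2W_k'-\langle r_k,v_{k+1}-\rho^2v_{k-1}\rangle.\tag{3.6}$$

Let $U^2=\sum_{k=1}^{T+1}\|v_k\|^2$, let $I$ be the largest norm of an initial vector, and write $\varphi_k=\varphi(y_k)$. Up to an error of at most $C\kappa(\|v_{k-1}\|^2+\|v_k\|^2+\|v_{k+1}\|^2)$, the number $\langle g(y_{k-1}),v_{k+1}-\rho^2v_{k-1}\rangle$ equals

$$\varphi_{k+1}-\varphi_k-\rho^2(\varphi_{k-1}-\varphi_{k-2}).$$

These terms telescope. Since $\sqrt\varphi$ is $\sqrt{\kappa/2}$-Lipschitz, the final term satisfies

$$\varphi_{T+1}-\rho^2\varphi_{T-1}\ge-\frac{\kappa\|y_{T+1}-y_{T-1}\|^2}{2(1-\rho^2)}\ge-\frac{\kappa U^2}{1-\rho}.$$

Summing (3.6) and using (3.4) and (3.5), we obtain

$$(1-\rho)\sum_{k=1}^TW_k\le C_\kappa I^2+\frac{C\varepsilon}{1-\rho}U^2.$$

On the other hand, the lower bound on $W_k$ and Minkowski's inequality give

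$$\Big(\sum_{k=1}^TW_k\Big)^{1/2}\ge(1-\rho)U-\|v_1\|.$$

For small $c_0$, the last two inequalities imply $U\le C_\kappa I$ for every $T$. Then (3.3) and (3.4) give

$$\sum_{k\ge0}\|y_k\|^2\le\sum_{k\ge0}\|g(y_k)\|^2\le C_\kappa I^2.$$

The same estimate holds from every starting time. Thus $S_k=\sum_{i=0}^{2p}\|y_{k-i}\|^2$ satisfies $\sum_{j\ge k}S_j\le C_\kappa S_k$, and these tails contract by $1-1/C_\kappa$ at each step. This proves uniform convergence. The last assertion follows from the linear convergence theorem [10, 10.1.4]. ∎

## 4. The Optimal Convergence Factor

**Theorem 4.1.** *For every $\eta>0$ there are $c_\eta>0$ and $\kappa_\eta$ with the following property. If $\kappa\ge\kappa_\eta$ and a uniformly convergent method (2.1) has*

$$\rho_{lin}\le1-\frac{\sqrt2+\eta}{\sqrt\kappa},$$

*then $s\ge\exp(c_\eta\sqrt\kappa)$.*

Combining this with Theorem 3.1 gives the order of the cost.

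**Corollary 4.1.** *Let $s(\kappa)$ be the least number of solves in a uniformly convergent method (2.1) with $\rho_{lin}\le\rho_{opt}$. For large $\kappa$,*

$$C^{-1}\sqrt\kappa\le\log s(\kappa)\le C\sqrt\kappa\log^2\kappa.$$

We need four lemmas. The first two attach a weighted directed graph to a convergent method. The third shows that a small linear factor forces certain harmonic extensions on this graph to differ widely. The fourth shows that this requires exponentially many vertices.

For a pair $(z,g)$, write $\sigma=g-z$ and $\tau=\kappa z-g$.

**Lemma 4.1** (see [12,13]).

*(i) For $\varphi\in\mathcal F_\kappa$ there is a convex function $\Psi\ge0$, with $\Psi(0)=0$, such that $\sigma\in\partial\Psi(\tau)$ whenever $g=\nabla\varphi(z)$.*

*(ii) Suppose that a finite family $(z_i,g_i)$ contains $(0,0)$ and satisfies $\sum_l\langle\sigma_{i_l}-\sigma_{i_{l+1}},\tau_{i_l}\rangle\ge0$ on every cycle of indices. Then $g_i=\nabla\varphi(z_i)$ for some $\varphi\in\mathcal F_\kappa$.*

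This is Rockafellar's theorem on cyclic monotonicity, combined with the representation of $\varphi-\frac12\|\cdot\|^2$ as a Moreau envelope.

Fix a uniformly convergent method. Then $\rho_{lin}<1$. With the columns $\mathbf b=(b_j)$ and $\mathbf c=(c_j)$, define

$$F(w)=I_s+(\kappa-1)\frac{\mathbf c(w)\mathbf b(w)^T}{\chi_1(w)},\qquad\psi(w)=\frac{\chi_\kappa(w)}{\chi_1(w)}.$$

These functions are analytic on the closed unit disc, and

$$F(0)=I_s,\qquad F(w)\mathbf c(w)=\psi(w)\mathbf c(w).\tag{4.1}$$

Let $V=\mathbb Z\times\{1,\dots,s\}$, and call $k$ the *level* of $(k,j)$. Reading $w$ as the unit delay makes $F$ a causal convolution on functions on $V$, with summable coefficients. Add a vertex $*$ of level $-\infty$, at which all functions vanish.

A *network* is a family of weights $n_{ij}\ge0$ on pairs of distinct vertices of $V\cup\{*\}$ with the following properties. It is invariant under shifts of level and has finite range on $V$. For each $i\in V$,

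$$\pi_i:=\sum_jn_{ij}=\sum_jn_{ji},\qquad n_{i*}>0,\qquad n_{*i}>0.$$

On $\ell^2(V)$ define $(\Lambda\xi)_i=\sum_jn_{ij}(\xi_i-\xi_j)$ and $\mathcal E(\xi,\zeta)=\langle\Lambda\xi,\zeta\rangle$. This form need not be symmetric, but

$$\|\xi\|_{\mathcal E}^2:=\mathcal E(\xi,\xi)=\tfrac12\sum_{i,j}n_{ij}(\xi_i-\xi_j)^2$$

defines a norm equivalent to that of $\ell^2(V)$.

The next lemma is a version, for several evaluations, of the necessity of Zames–Falb multipliers proved in [6]; see also [11].

**Lemma 4.2.** *There are a network and $\epsilon>0$ such that $\mathcal E(\xi,F\xi)\ge\epsilon\|\xi\|^2$ for all $\xi\in\ell^2(V)$.*

*Proof.* Consider families $(\sigma_i)_{i\in V}$ in a Hilbert space whose Gram kernel is shift invariant, with $\sum_j\|\sigma_{0,j}\|^2=1$. These kernels form a convex set that is compact under pointwise convergence. Each finite cycle $\Gamma$ in $V\cup\{*\}$ defines a continuous affine functional

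$$\Phi_\Gamma=\sum_l\langle\sigma_{i_l}-\sigma_{i_{l+1}},(F\sigma)_{i_l}\rangle.$$

Suppose that some family has $\Phi_\Gamma\le0$ for all $\Gamma$. Put

$$y=-\chi_1^{-1}\mathbf b^T\sigma,\qquad z=\mathbf cy,\qquad g=z+\sigma.$$

These sequences satisfy (2.1), and $\tau=-F\sigma$. The norm $\|y_k\|$ is constant. It is nonzero, since otherwise $F\sigma=\sigma$ and the cycles $(i,*)$ force $\sigma=0$. Every finite segment spans a finite-dimensional space, so by Lemma 4.1(ii) it is a trajectory for some $\varphi\in\mathcal F_\kappa$. This contradicts uniform convergence.

By compactness, finitely many of the inequalities $\Phi_\Gamma\le0$ are already inconsistent. By separation, a nonnegative combination of these functionals has a positive minimum. Give each of these cycles its coefficient as weight, and sum over all shifts to obtain weights $n_{ij}$. Taking $\sigma_{k,j}=(\xi_{k+t,j})_{t\in\mathbb Z}$ with $\|\xi\|=1$ proves the inequality for these weights. It survives, with a smaller $\epsilon$, when a small weight is added to all edges $(i,*)$ and $(*,i)$. ∎

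Let $P_m\xi\in\ell^2(V)$ agree with $\xi$ on levels $\le m$ and satisfy $\Lambda P_m\xi=0$ on levels $>m$. By coercivity, it exists and is unique whenever $\xi$ is square summable on levels $\le m$. Note that

$$\mathcal E(P_m\xi,\zeta)\text{ depends only on the values of }\zeta\text{ on levels}\le m.\tag{4.2}$$

Let $\mathcal D_m$ consist of the functions $\xi=P_m\xi$ that vanish below level $m$. Such a function is determined by its values on level $m$, and $(P_m-P_{m-1})\zeta\in\mathcal D_m$ for every $\zeta$.

**Lemma 4.3.** *Let $0<r<1$ satisfy $\psi(r)>1$, put $\lambda=2/(\sqrt{\psi(r)}-1)$, and let $H\ge1$ be an integer. For the network of Lemma 4.2 there is $h\in\ell^2(V)$, with $\|h\|_{\mathcal E}=1$ and $\Lambda^Th=0$ on levels $>0$, such that*

$$1-r^2\le\lambda\big(\|P_mh-P_{m-1}h\|_{\mathcal E}+4H\lambda r^{-H}\big),\qquad1\le m\le H.$$

*Proof.* Since $\psi(r)\ne1$, we have $\mathbf c(r)\ne0$. Let $e_{k,j}$ be a multiple of $c_j(r)r^{-k}$, and put $u_m=P_me$. By shift invariance, the multiple can be chosen so that $\|u_m\|_{\mathcal E}=r^{-m}$.

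Write $\psi=\psi(r)$ and take $\xi\in\mathcal D_m$. By (4.1) and causality, $F(u_m-\xi)=\psi u_m-\xi$ on levels $\le m$. Lemma 4.2 and (4.2) give $\mathcal E(u_m-\xi,\psi u_m-\xi)\ge0$. The Cauchy–Schwarz inequality for the symmetric part of $\mathcal E$ then yields

$$(\psi-1)\mathcal E(\xi,u_m)\le\psi\|u_m\|_{\mathcal E}^2+\|\xi\|_{\mathcal E}^2+2\|u_m\|_{\mathcal E}\|\xi\|_{\mathcal E}.$$

Scaling $\xi$ to have norm $\sqrt\psi\,\|u_m\|_{\mathcal E}$, we obtain

$$\mathcal E(\xi,u_m)\le\lambda r^{-m}\|\xi\|_{\mathcal E},\qquad\xi\in\mathcal D_m.\tag{4.3}$$

Let $h\in\ell^2(V)$ agree with $e$ on levels $\le0$ and satisfy $\Lambda^Th=0$ above. Then $\mathcal E(h,h)=\mathcal E(u_0,h)=\mathcal E(u_0,u_0)=1$.

Put $\zeta_m=u_m-P_mh$ and $Z=\max_{0\le m\le H}\|\zeta_m\|_{\mathcal E}$. We have $\zeta_0=0$. Also $\mathcal E(\zeta_m,h)=0$, because $\zeta_m$ vanishes on levels $\le0$. By (4.2) and (4.3),

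$$\|\zeta_m\|_{\mathcal E}^2=\mathcal E(\zeta_m,u_m)=\sum_{k=1}^m\mathcal E(\zeta_k-\zeta_{k-1},u_k)\le2H\lambda r^{-H}Z.$$

Thus $Z\le2H\lambda r^{-H}$. Finally, apply (4.3) to $\xi=u_m-u_{m-1}$. For this choice $\mathcal E(\xi,u_m)=r^{-2m}(1-r^2)$ and $\|\xi\|_{\mathcal E}\le\|P_mh-P_{m-1}h\|_{\mathcal E}+2Z$. ∎

The last lemma concerns networks only, and it is the main step.

**Lemma 4.4.** *For every $\eta>0$ there is $A_\eta$ with the following property. In any network, let $h\in\ell^2(V)$ satisfy $\Lambda^Th=0$ on levels $>0$. If $H$ is a positive integer with $H\ge A_\eta\log(10sH)$, then*

$$\min_{1\le m\le H}\|P_mh-P_{m-1}h\|_{\mathcal E}\le(\sqrt2+\eta)\|h\|_{\mathcal E}.$$

We use Doob's $L^2$ maximal inequality and its dual form

$$\Big\|\sum_c\mathbb E_cZ_c\Big\|_2\le2\Big\|\sum_cZ_c\Big\|_2,\qquad Z_c\ge0,\tag{4.4}$$

where the $\mathbb E_c$ are the conditional expectations of a filtration. We also use the Burkholder–Davis–Gundy inequality [2] for the Huber function. For a martingale with total increment $D$ and sum of squared increments $S$, it gives

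$$\mathbb E\min(D^2/\theta,|D|)\le C\,\mathbb E\min(S/\theta,\sqrt S),\qquad\theta\ge0.\tag{4.5}$$

For $\theta=0$ this means $\mathbb E|D|\le C\,\mathbb E\sqrt S$.

*Proof of Lemma 4.4.* An *$m$-path* is a path $(i_0,\dots,i_T)$, $T\ge1$, whose ends have level $\le m$ and whose inner vertices have level $>m$. Give it the weight

$$\prod_{t=0}^{T-1}n_{i_ti_{t+1}}\Big/\prod_{t=1}^{T-1}\pi_{i_t},$$

and write $\int_m$ for the weighted sum over all $m$-paths.

Given its first edge, an $m$-path follows the Markov chain with transition probabilities $n_{ij}/\pi_i$. Given its last edge and read backwards, it follows the chain with probabilities $n_{ji}/\pi_i$. Both chains reach $*$ in a time with geometric tail. This justifies optional stopping for bounded increments. Martingale inequalities are applied conditionally on the first or last edge and then summed.

For $m<m'$, an $m$-path splits into $m'$-paths. Summing over the possible extensions of a given piece gives $\int_m\sum_{\text{pieces}}\Phi=\int_{m'}\Phi$. In the same way, each edge $(i,j)$ is traversed with total weight $n_{ij}$.

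Let $D=h(i_0)-h(i_T)$ be the displacement of a path. Along a $0$-path read backwards, $h$ is a martingale after the first move. Normalize $2\|h\|_{\mathcal E}^2=1$. Orthogonality of the increments gives $\int_mD^2=1$ for all $m\ge0$. We must find $m$ for which $\|P_mh-P_{m-1}h\|_{\mathcal E}$ is at most $1+\eta/\sqrt2$. Fix a large integer $J$, put $K=J^2$, and assume $H\ge K$.

*Step 1: a window in which one piece dominates.* For an $m$-path with $0\le m\le H$, let $S=\sum D^2$ and $W=\sum|D|$, the sums being over its $H$-paths. Then $\int_mS=1$. We claim that

$$\int_0W^2\le(10sH)^2.\tag{4.6}$$

At the inner junctions of these pieces, $h$ takes at most $sH$ values. Consider a gap between two consecutive values. By the usual upcrossing argument, its length times the number of upcrossings is at most a martingale transform with coefficients $0$ and $1$, plus the range of the martingale. These two terms have $L^2$ norms at most $1$ and $4$. The same holds for downcrossings. Summing over the gaps and adding the first and last pieces proves (4.6).

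Choose a $0$-path together with one of its $H$-paths, with probability equal to the weight of the former times $D^2$ of the latter. Let $S_m$ be the value of $S$ for the $m$-path containing the chosen piece. Then $S_0\ge\dots\ge S_H=D^2$. By Jensen's inequality,

$$\mathbb E\log\frac{S_0}{S_H}\le2\,\mathbb E\log\frac W{|D|}\le2\log\int_0W^2\le4\log(10sH).$$

Hence there is $l$, with $0\le l\le H-K$, such that

$$\mathbb E\log\frac{S_l}{S_{l+K}}\le\varepsilon:=\frac{4\log(10sH)}{\lfloor H/K\rfloor}.$$

Number the $(l+K)$-paths within an $l$-path as $c=1,2,\dots$, starting from its end, and let $D_c$ and $S^{(c)}$ be their values. Since

$$\sum_cS^{(c)}\log(S/S^{(c)})\ge\sum_cS^{(c)}(1-S^{(c)}/S)\ge S-\max_cS^{(c)},$$

we have

$$\int_l\big(S-\max_cS^{(c)}\big)\le\varepsilon.\tag{4.7}$$

*Step 2: a decomposition of Davis type [3].* Put $\theta_c^2=\sum_{c'<c}S^{(c')}$, and let $\mathbb E_c$ denote conditioning on the pieces $1,\dots,c-1$. Define $D_1'=D_1$ and

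$$D_c'=D_c\mathbf 1_{|D_c|>\theta_c}-\mathbb E_c\big[D_c\mathbf 1_{|D_c|>\theta_c}\big]\quad(c\ge2),\qquad D_c''=D_c-D_c'.$$

For $c\ge2$ both sequences are martingale differences. By (4.5) and (4.7),

$$\beta^2:=\int_l\sum_c(D_c'')^2\le C\int_l\sum_c\min\big(S^{(c)},\theta_c\sqrt{S^{(c)}}\big)\le C(\varepsilon+\sqrt\varepsilon).\tag{4.8}$$

In the last step, the second entry of the minimum is used for a largest piece and the first entry for all the others.

With $B_c=|D_c|\mathbf 1_{|D_c|>\theta_c}$ we have

$$\sum_c|D_c'|\le|D_1|+\sum_{c\ge2}(B_c-\mathbb E_cB_c)+2\sum_{c\ge2}\mathbb E_cB_c.$$

The first two terms have $L^2$ norm at most one. For the third, use (4.5), (4.4) and

$$\sum_c\min\big(S^{(c)}/\theta_c,\sqrt{S^{(c)}}\big)\le3\sum_c(\theta_{c+1}-\theta_c)=3\sqrt S.$$

The result is

$$\int_l\Big(\sum_c|D_c'|\Big)^2\le C.\tag{4.9}$$

We extend $D'$ and $D''$ additively to unions of pieces.

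*Step 3: removing $D''$.* Let $l<m\le l+K$, and start the forward chain at a vertex $i$ of level $m$. The value $(P_mh-P_{m-1}h)(i)$ is the expected displacement until the first visit below level $m$. Define $d_m',d_m''\in\mathcal D_m$ by the same expectation, with $D'$ and $D''$ in place of $D$. This is legitimate because $D_c'$ and $D_c''$ depend only on piece $c$ and the part of the path after it, up to the first visit to a level $\le l$. Thus

$$P_mh-P_{m-1}h=d_m'+d_m''.$$

By the Markov property, $(\Lambda d_m')_i$ equals $\pi_i$ times the expectation of $D'$ on the first $m$-path from $i$. Therefore

$$\|d_m'\|_{\mathcal E}^2=\int_l\sum_{m\text{-paths}}D'\cdot d_m'(\text{start}),\tag{4.10}$$

and likewise for $d_m''$.

In the formula for $d_m''$ we may replace $d_m''(\text{start})$ by $d_m''(\text{start})-d_m''(\text{end})$. Indeed, when the end has level $m$, the variable $D''$ has mean zero given the later part of the path, and otherwise $d_m''(\text{end})=0$. For $\xi\in\mathcal D_m$,

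$$\int_m\big(\xi(\text{start})-\xi(\text{end})\big)^2=2\int_m\xi(\text{start})\big(\xi(\text{start})-\xi(\text{end})\big)=2\|\xi\|_{\mathcal E}^2.$$

Orthogonality and the Cauchy–Schwarz inequality now give

$$\|d_m''\|_{\mathcal E}\le\sqrt2\,\beta.\tag{4.11}$$

*Step 4: a smaller window.* For a union of pieces, let $U=\sum|D_c'|$. The numbers $N_m=\int_l\sum_{m\text{-paths}}U^2$ are nonincreasing in $m$, and they are bounded by (4.9). So there is $k$, with $l\le k\le l+K-J$, such that $N_k-N_{k+J}\le C/J$.

From now on, $\mathbb E$ denotes $\int_l\sum_{k\text{-paths}}$, and $(i_0,i_1,\dots)$ is the $k$-path. Among its $(k+J)$-paths, call the first one with the largest $U$ the *main piece*. Let $t^*$ be its starting time, and put

$$Y=|D'(\text{main piece})|,\qquad R=U-U(\text{main piece}),$$

where $U$ alone refers to the whole $k$-path. Then

$$\mathbb EU^2\le C,\qquad\mathbb ER^2\le\mathbb E[UR]\le N_k-N_{k+J}\le C/J,\qquad\|Y\|_2\le1+\beta.\tag{4.12}$$

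The last bound holds because $\mathbb EY^2\le\int_l\sum_c(D_c')^2$ by orthogonality.

*Step 5: the constant.* For $t\ge1$, let $\mathcal A_t$ be generated by $i_0,\dots,i_t$. Put $U^*=\sup_t\mathbb E[U\mid\mathcal A_t]$ and $R^*=\sup_t\mathbb E[R\mid\mathcal A_t]$.

Let $M_t$ be the least level visited during $[t,t^*]$, with $M_t=\infty$ for $t>t^*$. Let $\mathcal G_t$ be generated by $\mathcal A_t$ and $M_0,\dots,M_t$, and put $Z_t=\mathbb E[Y\mid\mathcal G_t]$. On the event $G_t=\{M_t=\operatorname{level}(i_t)\}$, the earlier values of $M$ are determined by $i_0,\dots,i_t$. Hence, on $G_t$,

$$Z_t=\frac{\mathbb E[Y\mathbf 1_{G_t}\mid\mathcal A_t]}{\mathbb E[\mathbf 1_{G_t}\mid\mathcal A_t]}\ge\mathbb E[Y\mathbf 1_{G_t}\mid\mathcal A_t].\tag{4.13}$$

Let $k<m\le k+J$. If $i_t$ has level $m$, then $G_t$ is exactly the event that the main piece is traversed between time $t$ and the next visit below level $m$. So in this case

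$$|d_m'(i_t)|\le\mathbb E[Y\mathbf 1_{G_t}\mid\mathcal A_t]+R^*,\qquad|d_m'(i_t)|\le U^*.\tag{4.14}$$

Let $t_m$ be the last time $t\le t^*$ at which the level is at most $m$. The $m$-path starting at $t_m$ contains the main piece, so (4.10) gives

$$\|d_m'\|_{\mathcal E}^2\le\mathbb E\big[Y|d_m'(i_{t_m})|\big]+\mathbb E[RU^*].$$

Put $\Delta_m=|Z_{t_m+1}-Z_{t_m}|$ if $i_{t_m}$ has level exactly $m$. Otherwise put $\Delta_m=0$; in that case $d_m'(i_{t_m})=0$. By (4.13) and (4.14),

$$|d_m'(i_{t_m})|\le Z_{t_m+1}+\Delta_m+R^*.$$

The time $t_m+1$ is the first $t$ with $M_t>m$. It is therefore a $\mathcal G$-stopping time, and $\|Z_{t_m+1}\|_2\le\|Y\|_2$. The nonzero $\Delta_m$ come from distinct increments of the martingale $Z$, so $\sum_m\|\Delta_m\|_2^2\le\|Y\|_2^2$. For one of the $J$ values of $m$, Doob's inequality then gives

$$\|d_m'\|_{\mathcal E}^2\le(1+J^{-1/2})\|Y\|_2^2+2\|R\|_2\big(\|Y\|_2+\|U\|_2\big).$$

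Combine this with (4.8), (4.11) and (4.12). For $\varepsilon\le1$ we get

$$\|P_mh-P_{m-1}h\|_{\mathcal E}\le1+C(J^{-1/2}+\varepsilon^{1/4}).$$

Since $\varepsilon\le8J^2/A_\eta$, it suffices to choose first $J$ and then $A_\eta$ large. ∎

**Proof of Theorem 4.1.** Put $\nu=\sqrt2+\eta$ and $\rho=1-\nu/\sqrt\kappa$. We first bound $\psi$ from below, by the gain-margin argument of [17].

Every convex combination of $\chi_1$ and $\chi_\kappa$ is nonzero on $|w|<1/\rho$. Thus $\psi$ omits $(-\infty,0]$ there, and $\sqrt\psi$ has positive real part. Also $\psi(1)=\kappa$, because $a(1)=0$. The Schwarz–Pick lemma gives, for $0<r<1$,

$$\sqrt{\psi(r)}\ge\sqrt\kappa\;\frac{1-\rho}{1+\rho}\cdot\frac{1+\rho r}{1-\rho r}.\tag{4.15}$$

Choose $T$ large and $t,\eta'>0$ small, all depending only on $\eta$, so that

$$\Big(1+\frac\nu T\Big)\Big(\sqrt2+\eta'+8te^t\Big(\frac1\nu+\frac1T\Big)\Big)<\nu.\tag{4.16}$$

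Take $r=1-T/\sqrt\kappa$ and $H=\lfloor t\sqrt\kappa/T\rfloor$. As $\kappa\to\infty$, we have $r^{-H}\to e^t$ and $\sqrt\kappa(1-r^2)\to2T$. By (4.15), $\psi(r)>1$ for large $\kappa$, and

$$\sqrt\kappa\,\lambda\le2(T+\nu)/\nu+o(1),$$

uniformly over the methods considered.

If $H\ge A_{\eta'}\log(10sH)$, Lemmas 4.3 and 4.4 give

$$1-r^2\le\lambda(\sqrt2+\eta'+4H\lambda r^{-H}).$$

For large $\kappa$ this contradicts (4.16). Therefore $10sH>\exp(H/A_{\eta'})$, and the theorem follows. ∎

## 5. An Example: the Four-Parameter Method

In our normalization, the optimal parameters of [16, Theorem 4.1] are

$$\omega=1-\rho_{opt}^2,\qquad\delta=c,\qquad\upsilon=\kappa^{-1/2}-c\ne0,\qquad\upsilon\gamma=(1-\rho_{opt})^2-c.\tag{5.1}$$

**Theorem 5.1.** *Consider the recurrence for $y_k$ defined by (2.2).*

*(i) If $\kappa\ge131$, no value of $c$ in (5.1) makes it uniformly convergent.*

*(ii) The infimum of $\rho_{lin}$ over all uniformly convergent choices of $\omega,\delta,\gamma,\upsilon$ is $1-(\sqrt2+o(1))/\sqrt\kappa$ as $\kappa\to\infty$.*

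*Proof.* (i) We adapt the phase argument of [18]. For every $c$, the polynomial $\chi_\mu$ is given by (3.2). With $\mathrm i=\sqrt{-1}$, it follows that

$$\arg\psi(\mathrm i)=4\arctan\rho_{opt}=\pi-4\arctan\kappa^{-1/2}.$$

Suppose that the method is uniformly convergent. Apply Lemma 4.2 to the real and imaginary parts of long truncations of $\xi_{k,j}=c_j(\mathrm i)\,\mathrm i^{-k}$. By (4.1), we get $\operatorname{Re}[\psi(\mathrm i)Z]>0$, where $Z$ is the sum of $\overline{(\Lambda\xi)_i}\,\xi_i$ over one period.

Reducing the levels modulo $4$ gives a balanced graph on nine vertices, including $*$. It is a nonnegative combination of simple cycles. A cycle of length $n\le9$ contributes to $Z$ a nonnegative combination of the numbers $1-e^{2\pi\mathrm ij/n}$. Hence $|\arg Z|\le\pi/2-\pi/9$, and so $|\arg\psi(\mathrm i)|<\pi-\pi/9$. This means $\kappa<\cot^2(\pi/36)<131$.

(ii) The lower bound is Theorem 4.1 with $s\le2$. The constant $\sqrt2$ was first attained in [15]. We use a simpler tuning, for which uniformity can be checked directly. Let $\rho\in(0,1)$ solve $\kappa(1-\rho)^2=1+\rho$, so that $1-\rho=4/(1+\sqrt{8\kappa+1})$. Take

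$$\delta=0,\qquad\omega=\frac{(1-\rho)(3+\rho)}{3-\rho},\qquad\gamma=\frac{3\omega}{3-\rho},\qquad\upsilon=\frac{(1-\rho)^2}\omega.$$

Then $\chi_1=(1-\rho w)^2$ and $\chi_\kappa=1+\rho w$. The real monic quadratics with both roots of modulus at most $\rho$ form a convex set, so $\rho_{lin}=\rho$.

At the points $z_k=y_{k-1}+\frac\gamma\omega v_k$, equation (2.3) implies $\chi_1\tau+\chi_\kappa\sigma=0$. With $u_k=\tau_k-\rho\tau_{k-1}$, this reads

$$\sigma_k+u_k=-\rho(\sigma_{k-1}-u_{k-1}).$$

Lemma 4.1(i) gives

$$\langle\sigma_k,u_k\rangle\ge\Psi(\tau_k)-\Psi(\rho\tau_{k-1})\ge\Psi(\tau_k)-\rho\Psi(\tau_{k-1}).$$

Consequently $\|\sigma_k-u_k\|^2+4\Psi(\tau_k)$ contracts by the factor $\rho$ at each step. Its first value is at most $C_\kappa$ times the squared initial error, since $\Psi(\tau)\le\langle\sigma,\tau\rangle$. Thus $\sigma_k\pm u_k$, and with them $\tau_k$ and $z_k$, decay geometrically and uniformly. So does $y_k=(1-\rho/3)z_k+(\rho/3)y_{k-1}$. ∎
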